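# The Price of Balance in Hierarchical Graph Partitioning with Bounded Cost Ratios

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In hierarchical graph partitioning, $n$ communicating tasks are placed on the leaves of a regular tree of height $h$. Each edge pays a price set by the level at which its endpoints separate. The known approximation algorithms may overload a leaf by a factor of about $h$. We study what it costs to remove this factor when every internal node has at least $D$ children and prices grow by at most a constant factor $\lambda=D^p$ per level.

For every height, we reduce the load to $1+\epsilon$ plus the demand of one task. The expected cost is $O(\log n)$ times optimal if $\lambda<D$, and $O((\sqrt h/\epsilon)^{p-1}\log n)$ times optimal if $\lambda>D$. Each level that breaks the ratio bound adds at most 4 to the load.

For fan-out exactly $D$, ratio exactly $\lambda>1$ and unit demands, $\lambda=D$ is a threshold. Below it, graphs excluding a fixed minor have a constant-factor approximation with no overload. Above it, with any constant overload, even forests cannot be approximated within $h^c$ for any $c<(p-1)^2/(3p-1)$, unless NP has quasi-polynomial time algorithms. Our upper bound for these instances, with overload 2, has exponent $(p-1)/2$.

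**Categories and Subject Descriptors:** G.2.2 [Mathematics of Computing]: Graph Theory

**Keywords:** Graph partitioning; process mapping; hardness of approximation

## 1. INTRODUCTION

Cores are grouped into sockets, sockets into servers, and servers into racks. A stream processing system runs faster when tasks that exchange much data are close in this hierarchy, but an overloaded core falls behind its input. Hajiaghayi, Johnson, Khani and Saha [10] introduced *hierarchical graph partitioning* (HGP) to model this conflict. Their aim was to keep every core within its capacity. Their guarantee instead allows an overload that grows with each level, and they identify the height as the main difficulty.

On real machines, the prices of adjacent levels typically differ by a moderate factor. We show that in this case the overload can be made independent of the height. What this costs in communication depends on whether prices grow faster than capacities.

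The input is a graph $G=(V,E)$ on $n$ tasks, with edge weights $w(e)\ge0$ and demands $0<d(v)\le d_{\max}\le1$, and a rooted tree $H$ with $k$ leaves. The root has level $0$ and all leaves have level $h$. Nodes of the same level have the same number of children. Each leaf has capacity one, and $K_j$ denotes the number of leaves below a level-$j$ node. We are also given multipliers $cm(0)\ge\dots\ge cm(h)\ge0$.

A *placement* $\pi$ maps tasks to leaves. With LCA denoting the level of the lowest common ancestor,
$$\mathrm{cost}(\pi)=\sum_{uv\in E}w(uv)\,cm(\mathrm{LCA}(\pi(u),\pi(v))).$$
OPT is the least cost of a placement that puts demand at most one on every leaf. We assume that such a placement exists.

### 1.1 Related Works

Height one includes balanced $k$-partitioning. Minimum bisection has an $O(\log n)$-approximation [18]. For general $k$, no finite ratio is possible without overload unless P = NP [1], while load $1+\epsilon$ permits ratio $O(\log n)$ [9].

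For HGP of constant height, [10] obtains ratio $O(\log n)$ with load $(1+\epsilon)(h+1)$. Räcke and Stotz [19] obtain ratio $O(\log n)$ with load $(1+\epsilon)h$ for every height. This is the best published guarantee we know. Luczak and Noble [15] prove NP-completeness of arranging a graph on the leaves of a regular tree. Heuristics for nearly balanced hierarchical mapping are developed in [8].

Our algorithm starts from a recursive decomposition of $G$. Its objective is a generalized Dasgupta cost [5], and we compute it by known methods: spreading metrics [6, 19], tree embeddings [7] as used by Rotter and Vygen [20], and the charging argument of Charikar and Chatziafratis [4]. Our contributions are the conversion of a decomposition into a balanced placement, and the lower bounds.

### 1.2 Results and Techniques

**Definition 1** *An $(\alpha,\beta)$-approximation returns a placement that always has load at most $\beta$ on every leaf and has expected cost at most $\alpha\cdot\mathrm{OPT}$.*

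Fix an integer $D\ge2$ and a rational $\lambda>1$, and let $p=\log_D\lambda$. Hidden constants may depend on $D$ and $\lambda$. Call a level $j<h$ *steep* if $cm(j)>\lambda\,cm(j+1)$, and let $g$ be the number of steep levels. For $0<\epsilon\le\sqrt h$, put
$$\Psi=\begin{cases}1&\text{if }\lambda<D,\\ \log(2+\sqrt h/\epsilon)&\text{if }\lambda=D,\\ (\sqrt h/\epsilon)^{p-1}&\text{if }\lambda>D.\end{cases}$$

**Theorem 1** *On hierarchies of any height whose fan-outs are at least $D$, there is a randomized polynomial-time*
$$\big(O(\Psi\log n),\ 1+\epsilon+d_{\max}+4g\big)\text{-approximation}.$$
*If $\lambda<D$, one may take $\epsilon=0$.*

*Suppose moreover that $g=0$ and all demands equal $1/B$ for an integer $B$. Then no leaf is overloaded if $\lambda<D$, or if $\epsilon\le1$ and $d(V)\le k/(1+\epsilon)$.*

Levels of fan-out one can be deleted, so $D=2$ covers every instance. The height in the earlier load bounds is thus replaced by the number of steep levels. When $g=O(1)$, constant $\epsilon$ gives constant load, and $\epsilon=\sqrt h$ gives an $(O(\log n),O(\sqrt h))$-approximation. The normalization $cm(h)=0$, applied to the last multiplier alone, adds at most one steep level.

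Call $H$ *uniform* if every fan-out equals $D$ and $cm(j)=\lambda^{h-j}=K_j^p$.

**Theorem 2** *On uniform hierarchies, the factor $\log n$ in Theorem 1 can be replaced by $\sqrt{\log n}$. It can be replaced by a constant if $G$ excludes a fixed minor.*

As soon as $\lambda>D$, a power of $h$ is unavoidable.

**Theorem 3** *Let $\lambda>D$, and let constants $c_1,c_2\ge0$ satisfy*
$$c_1+pc_2<\frac{(p-1)^2}{3p-1}.$$
*Unless NP has randomized quasi-polynomial time algorithms, there is no quasi-polynomial time $(O(h^{c_1}),O(h^{c_2}))$-approximation on uniform hierarchies. This holds even for weighted forests with unit demands and $n=k$.*

For uniform hierarchies, unit demands and planar task graphs, we obtain the following picture.

| Regime | Load | Achievable ratio | Hard ratio |
|---|---|---|---|
| $\lambda<D$ | $1$ | $O(1)$ | |
| $\lambda=D$ | $2$ | $O(\log(2+h))$ | |
| $\lambda>D$ | any constant $\ge2$ | $O(h^{(p-1)/2})$ | $h^c$ for $c<\frac{(p-1)^2}{3p-1}$ |

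The exponents in the last row do not match; their ratio tends to $3/2$ as $p$ grows. However, the upper exponent is optimal for the relaxation we round, which is defined in Section 2.

**Theorem 4** *Let $\lambda>D$ and let $\beta\ge1$ be constant. For infinitely many $h$, there is a unit-demand forest on the uniform hierarchy for which every placement of load at most $\beta$ costs $\Omega((h/\log h)^{(p-1)/2})$ times the relaxed optimum.*

**The algorithm.** To divide the tasks of a node among its children, we arrange them on a circle and cut at randomly rotated positions. We move the cuts slightly so that small clusters stay whole. Bounding these errors in the worst case would require precision $\epsilon/h$. As seen by any fixed task, however, the errors nearly form a martingale, so precision $\epsilon/\sqrt h$ usually suffices. A node whose load approaches the limit uses finer precision. A barrier potential shows that this is rare enough to be affordable.

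**The lower bounds.** The load per leaf along a random path of $H$ is a martingale, and bounded overload bounds its total variance. When $\lambda>D$, a cheap placement keeps most clusters whole, which confines loads to a lattice. We perturb cluster sizes to encode a system of equations. Unless the placement nearly solves the system, the perturbations force variance. Nesting many rounds of the construction exhausts the variance available.

## 2. PRELIMINARY

For leaves $a\ne a'$, let $\mathrm{dist}(a,a')=cm(\mathrm{LCA}(a,a'))$, and let $\mathrm{dist}(a,a)=0$. This satisfies the triangle inequality.

**Definition 2** *A* cluster tree *$\mathcal F$ is a laminar family of subsets of $V$ that contains $V$ and all singletons. The* rank *$\mathrm{rk}(C)$ of a cluster is the largest $j\le h$ with $d(C)\le2K_j$. Let $C(e)$ be the smallest cluster containing both ends of $e$. The* relaxed cost *of $\mathcal F$ is*
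$$\mathrm{rel}(\mathcal F)=\sum_e w(e)\,cm(\mathrm{rk}(C(e))).$$

This is essentially the relaxation of [10], which ignores fan-outs, with capacities doubled. We use three known results.

**Fact 1 ([14])** *A fractional assignment of tasks to leaves can be rounded in polynomial time so that each task goes to a leaf that held part of it, and each load grows by at most $d_{\max}$.*

If all demands are $1/B$ and all fractional loads are at most one, integrality of flows gives such a rounding with loads at most one.

**Fact 2 ([7])** *Given a pseudometric $\delta$ on $V$, one can sample in polynomial time a cluster tree with $\mathbb E[\mathrm{diam}_\delta\,C(uv)]=O(\log n)\,\delta(u,v)$ for all $u,v$.*

**Fact 3 ([3, 12, 13])** *Suppose a vertex-weighted graph has a cut of cost $c$ with at least a third of the weight on each side. One can find in polynomial time a cut of cost at most $rc$ with a constant fraction of the weight on each side. Here $r=O(\sqrt{\log n})$ in general, and $r=O(1)$ if a fixed minor is excluded.*

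## 3. HGP ON CLUSTER TREES

In this section we turn a cluster tree into a fractional assignment. Let $\mathrm{lev}(C)$ be the level of the lowest node whose leaves receive all of $C$.

**Theorem 5** *Suppose that all fan-outs are at least $D$ and that $d(V)\le k$. Given a cluster tree, one can sample in polynomial time a fractional assignment with all loads at most $1+\epsilon+4g$ such that every cluster satisfies*
$$\mathbb E[cm(\mathrm{lev}(C))]=O(\Psi)\,cm(\mathrm{rk}(C)).$$
*If $\lambda<D$, one may take $\epsilon=0$.*

We describe the algorithm, bound the loads, and then analyze the path followed by one point.

**Setup.** Represent each task by an interval of length $d(v)$. Line these intervals up so that every cluster is contiguous. Let $\theta=1/(2\lceil\sqrt h\rceil)$. If $\lambda<D$, set $\epsilon=0$.

For a level $i<h$, let $j\ge i$ be the first steep level and define the *protected size* $P_i=2K_{j+1}$. If there is no such level, let $P_i=0$. Put $B_i=\sum_{i'<i}P_{i'}/K_{i'+1}$.

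Each level-$i$ node $a$ has a number $x(a)\in[1,1+\epsilon]$. It holds pieces of tasks in their original order, followed by dummy material, with total length exactly $(x(a)+B_i)K_i$. The root holds all tasks and has $x=1+\epsilon/2$.

**Splitting a level-$i$ node $a$.** Define
$$\sigma(a)=\min\{x(a)-1,\ 1+\epsilon-x(a)\},\qquad \tau=\theta\sigma(a)K_{i+1},\qquad A=(x(a)+B_i)K_{i+1}.$$

1. Close the contents of $a$ into a circle. A *bead* is a maximal cluster among those that lie entirely in $a$ and have demand at most $\max\{\tau,P_i\}$. Beads are disjoint arcs.
2. Place marks at spacing $A$, with a uniformly random rotation. There is one mark per child.
3. Move each mark that lies inside a bead to the nearer end of that bead. Give each child one of the resulting arcs.
4. Suppose child $a'$ receives length $A+\Delta K_{i+1}$. Set $x(a')=x(a)+\Delta$ if $\tau\ge P_i$, and $x(a')=x(a)$ otherwise. Add dummy material to reach the required length.

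The leaves then hold a fractional assignment. Only $O(k)$ marks are used, so the running time is polynomial. Drawing rotations from an exponentially fine grid changes the estimates below by constant factors only.

**Lemma 1** *The algorithm is well defined, and every load is at most $1+\epsilon+4g$.*

PROOF. Step 3 preserves the cyclic order of the marks and changes each arc length by at most $\max\{\tau,P_i\}$.

If $\tau\ge P_i$, then $|\Delta|\le\theta\sigma(a)\le\sigma(a)/2$. So $x(a')$ stays in its range, and step 4 adds length $P_i$. If $\tau<P_i$, the child receives at most $A+P_i$, which is its required length.

A leaf holds at most $1+\epsilon+B_h$. A steep level $j$ contributes at most $\sum_{i\le j}2K_{j+1}/K_{i+1}\le4$ to $B_h$. □

Fix a point $z$ in the interior of a task, and let $a_i$ be the level-$i$ node that receives it. The next two lemmas concern $\lambda\ge D$, where $\sigma$ is always positive.

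**Lemma 2** *Condition on the contents of $a_i$. The increment $X=x(a_{i+1})-x(a_i)$ satisfies $|X|\le\theta\sigma(a_i)$ and $|\mathbb EX|\le\theta^2\sigma(a_i)$.*

PROOF. If $\tau<P_i$, then $X=0$. Otherwise the first bound was shown above.

Let $\psi(y)$ be the signed displacement of a mark at $y$. It vanishes outside beads. On a bead $[0,b]$, it equals $-y$ on the first half and $b-y$ on the second. Hence $\psi$ has an antiderivative with values in $[-\tau^2/8,0]$, and its integral over any arc is at most $\tau^2/8$ in absolute value.

Let $z^*$ be the midpoint of the bead containing $z$, or $z$ itself if there is none. The point $z$ lies between two consecutive marks after step 3 exactly when $z^*$ lay between them before. These marks start at $y$ and $y+A$, with $y$ uniform on $(z^*-A,z^*)$. Thus $XK_{i+1}=\psi(y+A)-\psi(y)$, and
$$|\mathbb EX|\le\frac{\tau^2}{4AK_{i+1}}\le\frac{\theta^2\sigma(a_i)^2}{4x(a_i)}\le\theta^2\sigma(a_i).\qquad\square$$

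**Lemma 3** *For every $i\le h$, we have $\mathbb E[\sigma(a_i)^{-p}]=O(\epsilon^{-p})$.*

PROOF. Let $Y_i$ denote either $x(a_i)-1$ or $1+\epsilon-x(a_i)$. Since $Y_i\ge\sigma(a_i)$, Lemma 2 gives $Y_{i+1}=Y_i(1+t)$, where $|t|\le\theta$ and the conditional mean of $t$ is at most $\theta^2$ in absolute value.

For $|t|\le1/2$ we have $(1+t)^{-p}\le1-pt+O(t^2)$. Therefore
$$\mathbb E[Y_{i+1}^{-p}]\le(1+O(\theta^2))\,\mathbb E[Y_i^{-p}].$$
As $Y_0=\epsilon/2$ and $h\theta^2\le1$, this gives $\mathbb E[Y_i^{-p}]=O(\epsilon^{-p})$. Add the bounds for the two choices of $Y_i$. □

PROOF OF THEOREM 5. Let $C$ have rank $j$, and take $z$ in $C$. If $\mathrm{lev}(C)\ge j$, its multiplier is at most $cm(j)$. Consider the event $\mathrm{lev}(C)=i$, where $i=j-1-\ell$ and $\ell\ge0$.

This event requires $d(C)>\max\{\tau,P_i\}$, since otherwise $C$ lies within a bead. In particular $P_i<2K_j$, so none of the levels $i,\dots,j-1$ is steep. Hence $cm(i)\le\lambda^{\ell+1}cm(j)$.

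By laminarity, every bead then lies inside $C$ or is disjoint from it. So $C$ is split only if a mark falls in $C$ in step 2. Given the contents of $a_i$, this has probability at most $d(C)/A\le2D^{-\ell}$. If $\lambda<D$, summing $2\lambda(\lambda/D)^\ell$ over $\ell$ finishes the proof.

Let $\lambda\ge D$ and put $S=1/(\theta\epsilon)\ge2$. The condition $\tau<d(C)$ implies $\sigma(a_i)<2D^{-\ell}/\theta$. By Lemma 3 and Markov's inequality, this has probability $O(S^p\lambda^{-\ell})$. Thus $\mathbb E[cm(\mathrm{lev}(C))]$ is at most $cm(j)$ times
$$1+O\Big(\sum_{\ell\le\log_DS}(\lambda/D)^\ell+\sum_{\ell>\log_DS}S^pD^{-\ell}\Big)=O(\Psi).\qquad\square$$

## 4. HGP ON ARBITRARY GRAPHS

It remains to find a cheap cluster tree.

**Lemma 4** *For every instance, one can sample in polynomial time a cluster tree with $\mathbb E[\mathrm{rel}(\mathcal F)]=O(\log n)\,\mathrm{OPT}$.*

PROOF. Minimize $\sum_{uv}w(uv)\delta(u,v)$ over pseudometrics $\delta$ subject to
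$$\sum_v d(v)\max\{0,\ cm(j)-\delta(u,v)\}\le cm(j)K_{j+1}\qquad(u\in V,\ j<h).$$
This is a linear program of polynomial size. The distances of an optimal placement are feasible, because only tasks in the same level-$(j+1)$ node as $u$ contribute to the sum. So the value is at most OPT.

If $cm(j)>0$, the constraint shows that a set of diameter at most $cm(j)/2$ has demand at most $2K_{j+1}$. Such a set cannot have rank $j$. Hence every cluster satisfies
$$cm(\mathrm{rk}(C))\le2\,\mathrm{diam}_\delta\,C+cm(h).$$
Apply Fact 2 and use $\mathrm{OPT}\ge cm(h)w(E)$. □

**Lemma 5** *On a uniform hierarchy, one can find in polynomial time a cluster tree with $\mathrm{rel}(\mathcal F)=O(r)\,\mathrm{OPT}$, where $r$ is as in Fact 3.*

PROOF. We follow the charging argument of [4]. Starting from $V$, split each cluster of demand above 3 by Fact 3. Split the remaining clusters into singletons. We have $cm(\mathrm{rk}(C))=O(\max\{1,d(C)\}^p)$, so edges with $d(C(e))\le3$ contribute $O(w(E))=O(\mathrm{OPT})$.

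Fix an optimal placement, and let $j(e)$ be the LCA level of $e$ in it. For a cluster with $d(C)>3$, choose $i$ with $K_i\le d(C)/3<K_{i-1}$. The level-$i$ nodes divide $C$ into parts of demand at most $d(C)/3$. These can be grouped into two sides of demand at least $d(C)/3$ each. Every crossing edge has $3K_{j(e)}>d(C)$. So our split of $C$ contributes
$$O(r)\,d(C)^p\sum_{e\subseteq C,\ 3K_{j(e)}>d(C)}w(e).$$
The demands of the clusters containing a fixed edge decrease geometrically. The edge is therefore charged $O(r)\,w(e)K_{j(e)}^p$ in total. □

PROOF OF THEOREMS 1 AND 2. Apply Lemma 4 or Lemma 5, then Theorem 5, then Fact 1. Both ends of $e$ remain below the node that received all of $C(e)$. So $e$ pays at most $w(e)\,cm(\mathrm{lev}(C(e)))$, which gives the general bounds.

Now let $g=0$ and let all demands be $1/B$. If $\lambda<D$, the fractional loads are at most one. If $\epsilon\le1$ and $d(V)\le k/(1+\epsilon)$, run Section 3 with all demands multiplied by $1+\epsilon$; that section does not use $d(v)\le1$. Each rank drops by at most one, which costs a factor $\lambda$, and the true fractional loads are again at most one. In both cases, flow rounding creates no overload. □

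## 5. HARDNESS OF HGP ON FORESTS

In this section $H$ is uniform, $p>1$, all demands are one, and $n=k$. The *size* $|a|$ of a node is its number of leaves. Leaves in different nodes of size $S$ have distance at least $S^p$.

We first develop a variance test, which already gives Theorem 4. We then construct a hard grouping problem and combine the two.

### 5.1 Staged Instances

**Definition 3** *A* staged instance *is a sequence of partitions of the tasks, called* stages, *each refining the previous one. Their parts are* items. *Stage $s$ has a* nominal size *$u_s$ and a* magnification *$R_s$, both powers of $D$, and a* priority *$\omega_s>0$. We require:*

1. *Every stage-$s$ item has size in $[u_s/2,2u_s]$.*
2. *The numbers $R_su_s$ are non-increasing and at most $n$.*
3. *The number $y_s=\omega_s/u_s^p$ at least doubles from each stage to the next.*

The *children* of an item are its parts at the next stage, or its single tasks at the last stage. A task is its own *leader*, and an item inherits the leader of its first child. For every other child $I'$ of a stage-$s$ item $I$, join the leaders of $I$ and $I'$ by an edge of weight $y_s|I'|/n$. The resulting graph is a forest.

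Fix a placement of load at most $\beta$. A *stage-$s$ cell* is a node of size $R_su_s$. An item is *settled* in the cell of its leader if more than half of its tasks lie there. A task is *stray* at stage $s$ if its item is not settled or if it lies outside the leader's cell. Let $\zeta_s$ be the fraction of tasks that are stray at stage $s$.

**Lemma 6** *Every placement satisfies $\sum_s\omega_sR_s^p\zeta_s\le4\,\mathrm{cost}(\pi)$. If, for all $s$, every stage-$s$ item lies within a node of size at most $Qu_s$, then $\mathrm{cost}(\pi)\le Q^p\sum_s\omega_s$.*

PROOF. The edges of stage $s$ have total weight at most $y_s$, which gives the second claim.

Let $l_s(v)$ be the leaf holding the leader of the stage-$s$ item of $v$. After the last stage, let it be $\pi(v)$. At least $\zeta_sn/2$ tasks lie outside their leader's cell. Hence
$$\omega_sR_s^p\zeta_s\le\frac2n\sum_vy_s\,\mathrm{dist}(\pi(v),l_s(v))\le\frac2n\sum_vy_s\sum_{s'\ge s}\mathrm{dist}(l_{s'+1}(v),l_{s'}(v)).$$
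Sum over $s$ and use $\sum_{s\le s'}y_s\le2y_{s'}$. □

For a function $q$ on tasks, let $q(a)$ be its sum over the tasks placed below $a$, divided by $|a|$. For a cell $a$, let $\hat q(a)$ be its sum over all tasks of the items settled in $a$, divided by $|a|$. Write $\rho$ and $\hat\rho$ for these when $q\equiv1$.

Choose a uniformly random leaf, and let $a_s$ be the stage-$s$ cell above it. Then $q(a_s)$ is a martingale. Only stray tasks are counted differently by $q$ and $\hat q$, so
$$\mathbb E|q(a_s)-\hat q(a_s)|\le2\zeta_s\max|q|.\tag{1}$$
Put $\nu_s=\mathbb E(\rho(a_{s+1})-\rho(a_s))^2$. Martingale increments are orthogonal, $0\le\rho\le\beta$, and $\mathbb E\rho(a_s)=1$. Therefore
$$\sum_s\nu_s\le\beta.\tag{2}$$

**Lemma 7** *Let stages $s$ and $s+1$ both have magnification $L$. Suppose that all stage-$s$ items have size $u_s$, and that each stage-$(s+1)$ item $I$ has size $u_{s+1}(1+\gamma(I)/F)$, where $|\gamma(I)|\le\Gamma$ and $F\ge16\beta\Gamma L$. Give each task of $I$ the* charge *$q=\gamma(I)u_{s+1}/|I|$. Then*
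$$\mathbb E|q(a_s)|=O\big(F(\zeta_s+\zeta_{s+1})+FL\nu_s\big).$$

PROOF. Fix a smooth function $\varphi$ of period one with $\varphi(t)=t$ for $|t|\le1/4$. Since $L\hat\rho(a_s)$ is an integer, $\varphi(L\hat\rho(a_s))=0$.

Let $\chi$ be the sum of $\gamma(I)$ over the items settled in $a_{s+1}$. There are at most $4\beta L$ such items, so $|\chi|\le F/4$. The number $L\hat\rho(a_{s+1})$ is an integer plus $\chi/F$, and $\hat q(a_{s+1})=\chi/L$. Hence
$$\varphi(L\hat\rho(a_{s+1}))=(L/F)\,\hat q(a_{s+1}).$$

By Taylor's theorem and the martingale property,
$$\mathbb E\,\big|\,\mathbb E[\varphi(L\rho(a_{s+1}))\mid a_s]-\varphi(L\rho(a_s))\,\big|=O(L^2\nu_s).$$
By (1), replacing $\rho$ with $\hat\rho$ adds $O(L(\zeta_s+\zeta_{s+1}))$. Multiplying by $F/L$ gives the claimed bound for $\mathbb E\,|\mathbb E[\hat q(a_{s+1})\mid a_s]|$.

Finally, $|q|\le2\Gamma$, so replacing $\hat q$ with $q$ adds at most $4\Gamma\zeta_{s+1}\le F\zeta_{s+1}$. Also $\mathbb E[q(a_{s+1})\mid a_s]=q(a_s)$. □

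PROOF OF THEOREM 4. Let $L$ be a large power of $D$, and let $F$ be the least power of $D$ that is at least $16\beta L$. Use $2T$ stages of priority one and magnification $L$, with $u_{s+1}=u_s/F^2$, $u_{2T}=F$ and $n=Lu_1$.

For odd $s$, every item has size $u_s$. It splits into $F^2-2F$ items of size $u_{s+1}(1+1/F)$ and $F+2$ items of size $u_{s+1}$. Each of these divides evenly into items of the next odd stage. The items, with $V$ and the singletons, form a cluster tree of relaxed cost at most $2T$.

For each odd $s$, the mean charge in Lemma 7 is $1-2/F\ge1/2$. Summing over odd $s$ and using (2) gives $T=O(L\sum_s\zeta_s+L^2)$. Let $T$ be a sufficiently large constant multiple of $L^2$. Then $\sum_s\zeta_s=\Omega(T/L)$, and Lemma 6 gives cost $\Omega(TL^{p-1})$. The height is $h=\Theta(L^2\log L)$. □

### 5.2 A Hard Grouping Problem

The following is a standard consequence of the PCP theorem [2], degree reduction [17], and the local gadgets for one-in-three satisfiability [21].

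**Fact 4** *There are constants $\eta>0$ and $\Delta$ such that the following is NP-hard. We are given $N$ equations over 0/1 variables, each stating that three distinct variables sum to one. Each variable occurs between one and $\Delta$ times. We must distinguish satisfiable systems (YES) from systems in which every assignment violates at least $\eta N$ equations (NO).*

A *check* on a finite set of *tokens* is a linear form with coefficients in $\{0,\pm1\}$. A multiset of tokens *passes* if every check vanishes on its vector of multiplicities.

**Lemma 8** *Given such a system and an integer $m\ge2$, one can construct in time $\mathrm{poly}(N,m)$ a set of $Z$ tokens, a list of checks, and an integer $Q=O(\log m)$. Both $Z$ and $Q$ are powers of $D$, and each token occurs in at most $\Gamma=O(\log^2m)$ checks. Moreover:*

1. *In the YES case, the tokens can be partitioned into passing sets of size $Q$.*
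2. *In the NO case, any family of disjoint passing sets, each of size at most $m$, misses an $\Omega(1/\log m)$ fraction of the tokens.*

PROOF. As in [17], we replace each variable by many copies joined in an expanding graph. Let $\eta'=\eta/(3\Delta)$. Choose $\ell=O(\log m)$ such that
$$2^{\ell-1}>7m\qquad\text{and}\qquad \ell\le(1+\eta')(\ell-\log_2(2m)).$$
Consider the hypercube $\{0,1\}^\ell$. The letters $i,i'$ denote its even vertices, and $j$ denotes an odd vertex. We identify an equation with its set $X$ of variables.

Create a token $(x,e)$ for each variable $x$ and cube edge $e$, and a token $(X,i)$ for each equation $X$ and even vertex $i$. The checks on a multiplicity vector $f$ are:

- $f(x,e_1)-f(x,e_2)+f(x,e_3)-f(x,e_4)=0$, for each $x$ and each 4-cycle $e_1e_2e_3e_4$;
- $f(X,i)-f(X,i')=\sum_{x\in X}(f(x,ij)-f(x,i'j))$, for each $X$ and each path $i,j,i'$.

Let $Q$ be the least power of $D$ that is at least $\ell+\Delta$. Let $Z/Q$ be the least power of $D$ that is at least $2^{\ell-1}$ times the number of variables. Add blank tokens, which occur in no check, to reach $Z$ tokens. Edge tokens then form an $\Omega(1)$ fraction of all tokens, and equation tokens an $\Omega(1/\ell)$ fraction.

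*YES case.* Define the stars
$$S(x,i)=\{(x,e):i\in e\}\cup\{(X,i):x\in X\},\qquad S(x,j)=\{(x,e):j\in e\}.$$
Each star passes and has size at most $Q$. Given a solution, take the even stars of every true variable and the odd stars of every false variable. They partition the nonblank tokens. Pad them to size $Q$ with blanks, and group the remaining blanks.

*NO case.* Let $f$ be the indicator of a passing set of size at most $m$. The 4-cycles generate the integer cycle space of the cube. So for each $x$ there is an integer function $z_x$ on the cube with
$$f(x,ij)=z_x(i)-z_x(j).$$

A set $S$ of cube vertices has at least $|S|(\ell-\log_2|S|)$ boundary edges [11]. Delete the at most $m$ edges with $f(x,e)\ne0$. Each component of size at most $2^{\ell-1}$ has at least as many boundary edges as vertices, so these components have total size at most $2m$. Normalize $z_x$ to be zero on the one remaining component. Applying the boundary inequality to the sets $\{z_x\ge t\}$ and $\{z_x\le-t\}$ for $t\ge1$ gives
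$$\ell\,\|z_x\|_1\le(1+\eta')\sum_ef(x,e).$$

By the second family of checks, $f(X,i)-\sum_{x\in X}z_x(i)$ does not depend on $i$. All its terms vanish at some $i$, because $2^{\ell-1}>7m$. So it is identically zero.

Now sum these relations over a family of disjoint passing sets. Let $f^*$ be the indicator of their union, and let $z_x^*$ be the sum of their functions $z_x$. We obtain
$$z^*_x(i)-z^*_x(j)=f^*(x,ij),\qquad \sum_{x\in X}z^*_x(i)=f^*(X,i),$$
$$\sum_{ij}\big(|z^*_x(i)|+|z^*_x(j)|\big)\le(1+\eta')\sum_ef^*(x,e).$$
A covered token $(x,ij)$ contributes at least 1 to the last left side, and at least 3 if $z_x^*(i)\notin\{0,1\}$. Suppose the family misses a fraction $\xi$ of all tokens. Then $z_x^*(i)\notin\{0,1\}$ for at most an $\eta'/2+O(\xi)$ fraction of the pairs $(x,i)$.

Choose a random even $i$, and set $x=z_x^*(i)$ whenever this is 0 or 1. Set the other variables arbitrarily. An equation $X$ holds if $(X,i)$ is covered and all three of its values $z_x^*(i)$ are 0 or 1. The expected fraction of violated equations is therefore at most
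$$3\Delta\,(\eta'/2+O(\xi))+O(\xi\ell)=\eta/2+O(\xi\ell).$$
It is also at least $\eta$, so $\xi=\Omega(1/\ell)$. □

### 5.3 Proof of Theorem 3

**Parameters.** Let $\kappa=(3p-1)/(p-1)$. The hypothesis says that $(c_1+pc_2)\kappa<p-1$. Choose $\epsilon>0$ and constants $c_1',c_2'$ with
$$c_1'>c_1(\kappa+\epsilon),\qquad c_2'>c_2(\kappa+\epsilon),\qquad c_1'+pc_2'<p-1.$$
Take a system from Fact 4 with $N$ large. Put $m=\lceil(\log N)^p\rceil$, $\alpha=m^{c_1'}$ and $\beta=m^{c_2'}$. Apply Lemma 8. Both $Q$ and $\Gamma$ are $m^{o(1)}$.

**Signatures.** We will use many copies of the token set, and we label them to keep their checks separate. Let $W$ be the least power of $D$ that is at least $N$, and let $W'\in[W,2W]$ be prime. A *label* is an element of $\{0,\dots,W-1\}\times\mathbb F_{W'}$. A *type* is a label together with a token. Each label has its own copy of the checks, giving $J=N^{\Theta(1)}$ checks in all.

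There is a polynomial-time constructible 0/1 matrix $Y$, with $J$ columns and $M=\Theta(m\Gamma\log J)$ rows, such that over $\mathbb F_2$ it maps every nonzero vector of weight at most $m\Gamma$ to a vector of weight $\Omega(M)$. To obtain it, compose a BCH parity-check matrix with the encoder of a Justesen code [16]. Note that $M=m^{1+1/p+o(1)}$.

The *signature* $\gamma(t)\in\mathbb Z^M$ of a type $t$ is $Y$ times its vector of check coefficients, computed over the integers. Its entries have absolute value at most $\Gamma$. The signatures of a passing multiset sum to zero. Conversely:

> (∗) If a multiset of at most $m$ types does not pass, the sum of its signatures has $\Omega(M)$ nonzero entries.

Indeed, its vector of check values is nonzero and has at most $m\Gamma$ nonzero entries. Divide that vector by its greatest common divisor and reduce modulo 2.

**The instance.** Choose powers of $D$ as follows:

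- $R$ is the largest with $R\le m/(2\beta)$;
- $L$ is the least with $L\ge m^{p/(p-1)}/\beta$;
- $F$ is the least with $F\ge16\beta\Gamma L$.

For large $N$ we have $1\le R\le L\le F$ and $F\ge16\Gamma M$. The instance has $T=\lceil m^{\kappa+\epsilon}/M\rceil$ *rounds*. A round has the following stages, indexed within the round.

| Stage | Nominal size | Priority | Magnification |
|---|---|---|---|
| bundles | $U$ | $1$ | $R$ |
| tokens | $u_0=U/(WZ)$ | $1$ | $R$ |
| test $s=1,\dots,2M$ | $u_s=u_0/F^{2s-1}$ | $1/(2M)$ | $L$ |

The next round has bundle size $u_{2M}/F$. The first round has $R$ bundles, and after the last round the bundles are single tasks.

A bundle $I$ consists of $W$ copies of the token set, each token being an item of size $u_0$. Give every bundle its own polynomial $\Lambda_I$ over $\mathbb F_{W'}$ of degree at most $\log_2n$. Copy number $r$ gets the label $(r,\Lambda_I(r))$. Two bundles then share at most $\log_2n$ labels.

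For a token of type $t$, let
$$(\delta_1,\dots,\delta_{2M})=(0,\gamma_1(t),0,\gamma_2(t),\dots,0,\gamma_M(t)).$$
At test stage $s$, its items are *active* items of size $u_s(1+\delta_s/F)$ and *fillers* of size $u_s$. They are defined as follows.

- The token splits into $F$ active items of test stage 1.
- For $s<2M$, a filler splits into $F^2$ fillers.
- For $s<2M$, an active item splits into $F^2-2\Gamma F$ active items and $2\Gamma F+F\delta_s-(F-2\Gamma)\delta_{s+1}$ fillers.
- Each item of test stage $2M$ splits evenly into bundles of the next round.

The filler count is a nonnegative integer, and the sizes add up. Definition 3 holds. In particular, the only drop in priority is by a factor $2M$, and there the nominal size drops by $F\ge4M$.

We have $n=R(WZF^{4M})^T$, so $h=m^{\kappa+\epsilon+o(1)}$. The construction takes quasi-polynomial time in $N$. Also $h^{c_1}=o(\alpha)$ and $h^{c_2}=o(\beta)$. Theorem 3 therefore follows from the next two claims.

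**Claim 1** *In the YES case, $\mathrm{OPT}\le3TQ^p$.*

PROOF. Give each bundle a node of its own size. Partition each copy into passing groups of $Q$ tokens, and give each group a node of size $Qu_0$.

The signatures in a group sum to zero. So taking one active stage-$s$ item from each of its tokens gives exactly $Qu_s$ tasks. Divide the group's node into $F$ nodes filled in this way for $s=1$.

A node filled in this way at stage $s$ divides into $F^2-2\Gamma F$ such nodes at stage $s+1$, and further nodes holding $Q$ fillers each. A node of fillers divides into nodes of fillers. After stage $2M$, give each next-round bundle its own node and continue. Every leaf receives one task, and Lemma 6 bounds the cost. □

**Claim 2** *In the NO case, no placement has load at most $\beta$ and cost at most $3\alpha TQ^p$.*

PROOF. Suppose one does. For a round, let $\zeta_B$ and $\zeta_0$ be the stray fractions of its bundle and token stages. Let $\bar\zeta$ be the average stray fraction of its test stages, and let $\nu=\sum_{i\le M}\nu_{2i-1}$. By Lemma 6, inequality (2) and Markov's inequality, some round has
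$$\zeta_B,\ \zeta_0=O(\alpha Q^p/R^p),\qquad\bar\zeta=O(\alpha Q^p/L^p),\qquad\nu=O(\beta/T).\tag{3}$$
Fix this round.

*Most token cells pass.* Let $b$ be a random token cell. At most $2\beta R\le m$ tokens are settled in $b$. Let $\gamma(b)$ be the sum of their signatures.

Let $q_i$ be the charge of Lemma 7 for test stages $2i-1$ and $2i$. A token of type $t$ carries total charge $\mu_i\gamma_i(t)u_0$, where
$$\mu_i=(1-2\Gamma/F)^{2i-1}\ge1/2.$$
Hence $\hat q_i(b)=\mu_i\gamma_i(b)/R$. The martingale property gives $\mathbb E|q_i(b)|\le\mathbb E|q_i(a_{2i-1})|$. By (1) and Lemma 7,
$$\mathbb E|\gamma_i(b)|=O(R)\big(\Gamma\zeta_0+F(\zeta_{2i-1}+\zeta_{2i})+FL\nu_{2i-1}\big).$$
Average over $i$ and apply (∗). The tokens settled in $b$ fail to pass with probability
$$O(R)\,(\Gamma\zeta_0+F\bar\zeta+FL\nu/M).$$

Call a token settled in $b$ *foreign* if its bundle is not settled in the bundle cell above $b$. Such a token has more than $u_0/2$ tasks in $b$ that are stray at the bundle stage. So $b$ has a foreign token with probability at most $2R\zeta_B$.

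Call $b$ *good* if its settled tokens pass and none is foreign. There are $R$ times as many tokens as token cells. So the fraction of tokens not settled in good cells is at most
$$\zeta_0+2\beta\Pr[b\text{ is not good}]=O(\beta R)\big(\zeta_B+\Gamma\zeta_0+F\bar\zeta+FL\nu/M\big).$$
Substitute (3), together with $\beta R=\Theta(m)$, $\beta L=\Theta(m^{p/(p-1)})$ and $F=m^{p/(p-1)+o(1)}$. The fraction is at most
$$m^{o(1)}\Big(\frac{\alpha\beta^p}{m^{p-1}}+\frac{m^\kappa}{TM}\Big)=m^{-\Omega(1)}.\tag{4}$$

*Decoding one copy.* Call a copy of the token set *isolated* if its bundle is settled and no other bundle settled in the same cell uses its label. At most a $\zeta_B$ fraction of the bundles are unsettled. At most $m$ bundles are settled in a cell, so a settled bundle has at most $m\log_2n=o(W)$ copies that are not isolated. Thus at least half of all copies are isolated.

By (4), some isolated copy has all but an $m^{-\Omega(1)}$ fraction of its tokens settled in good cells. In each of these cells, all settled tokens with its label belong to this copy. Since labels have separate checks, those tokens form a passing set of size at most $m$. Different cells give disjoint sets. Together they miss only an $m^{-\Omega(1)}$ fraction of the copy, contradicting Lemma 8. □
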